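# A Short Proof of the Deterministic Approximation Guarantee for Bounded-Degree Data Association

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oh's deterministic algorithm approximates Bayesian association probabilities in fully polynomial time when the degree of the association graph and the model parameters are bounded. We give a short, self-contained proof of this guarantee, including its explicit error bound and recursion depth. The proof writes two levels of the recursion as a nonnegative combination of values of one function of one variable. It needs no gradient, multivariate optimization or potential function. The resulting bound is stronger than the original one and does not involve a lower bound on the likelihoods.**

## I. Introduction

A tracking system or sensor network that observes several events at once must decide which measurement came from which event. Joint probabilistic data association [1] assigns a posterior probability to each measurement-event pair. These probabilities are the edge marginals of a random weighted matching, and each is a sum over what may be exponentially many matchings.

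Oh [2] gave a deterministic fully polynomial time approximation scheme (FPTAS) for these probabilities on graphs of bounded degree, with the model parameters treated as constants. The algorithm extends the method of Bayati et al. [3] for counting matchings. It cuts off an exact recursion at a prescribed depth, and the difficulty lies in bounding the error of the cut. Lelarge and Zhou [4] remarked that the bound of [3] carries over to unequal weights. Sinclair et al. [5] analyzed the same recursion with a potential function, and Kudria, Luo and Majid [6] recently adapted that analysis to weighted graphs.

This paper gives a simpler proof. Suppose that the edge weights $w_v$ at a vertex sum to at most $W$. Then

$$
W\Big(1+\sum_v \frac{w_v}{1+S_v}\Big)=\Big(W-\sum_v w_v\Big)+\sum_v w_v\,\frac{S_v+1+W}{S_v+1}.
$$

The left side is what two levels of the recursion compute. On the right, all coefficients are nonnegative and the same function is applied to every $S_v$. A nonnegative combination cannot increase a relative error, so it suffices to differentiate that one function.

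Our contribution is this reduction to one variable. The algorithm is that of [2], [3], and the decay rate we obtain is the rate of [3]. The one-variable inequality is the $2\times2$ case of Birkhoff's contraction bound [7], and we prove it directly. Williams and Lau [8] used the same measure of error, with a different scalar inequality, to prove that belief propagation for data association converges. Birkhoff's coefficient has also been used for approximate counting in spin systems [9]. No result of these papers is assumed in our proofs.

Section II sets up the problem and Section III reviews the earlier proofs of correlation decay. Section IV gives the algorithm and the theorems, numbered as in [2]. Section V records a consequence for distributed computation. The error bounds are proved in the Appendix.

## II. Data Association

The *data association graph* $G=(V,E)$ has a vertex for each of $N$ measurements and $K$ events, and an edge for each feasible measurement-event pair. Let $n=N+K$, let $\Delta$ be the maximum degree, and assume $E\neq\emptyset$. Each edge has a likelihood $L_{uv}=L_{vu}$ with $0<L_{\min}\le L_{uv}\le L_{\max}$. Given the detection probability $p_{\rm d}\in(0,1)$ and the false alarm rate $\lambda_{\rm f}>0$, put

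$$
\alpha=\frac{p_{\rm d}}{\lambda_{\rm f}(1-p_{\rm d})},\qquad w_{uv}=\alpha L_{uv}.
$$

An association event is a matching $\omega$ of $G$. In the model of [2], its posterior probability is proportional to its weight $w(\omega)=\prod_{(u,v)\in\omega}w_{uv}$. For an induced subgraph $H$, let $Z(H)$ be the total weight of the matchings of $H$, where the empty matching has weight 1. We wish to approximate the *association probabilities*

$$
\beta_{uv}=\frac1{Z(G)}\sum_{\omega\ni(u,v)}w(\omega),\qquad (u,v)\in E .
$$

Let $P_H(u)$ be the probability that $u$ is unmatched when a matching of $H$ is drawn in proportion to its weight. Write $N(u,H)$ for the set of neighbors of $u$ in $H$.

Throughout, $W>0$ is any number such that

$$
\sum_{v\in N(u,G)}w_{uv}\le W\quad\text{for all }u\in V, \tag{1}
$$

and $\rho=1+W$. Every induced subgraph inherits (1). The setting of [2] corresponds to $W=\alpha\Delta L_{\max}$. The proofs do not use that $G$ is bipartite.

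*Definition 1:* An FPTAS for the association probabilities is a deterministic algorithm that, given $\epsilon\in(0,1]$, returns numbers $\hat\beta_{uv}$ with $e^{-\epsilon}\le\hat\beta_{uv}/\beta_{uv}\le e^{\epsilon}$ for all $(u,v)\in E$, in time polynomial in the input size and $1/\epsilon$.

## III. Correlation Decay

The probabilities $P_H(u)$ satisfy a recursion of the form $p=1/(1+\sum_v w_vp_v)$, which goes back to Heilmann and Lieb [10]. Correlation decay is the statement that an error introduced $t$ levels down has an effect at the top that is exponentially small in $t$. We compare our proof with three existing arguments.

The most direct one observes that $x\mapsto1+x$ shrinks logarithmic errors on $(0,W]$ by the factor $1-1/\rho$. This is as short as our proof, and it gives polynomial time if the depth is taken proportional to $\rho$. It does not give the error bound or the depth of [2], which scales as $\sqrt\rho$ for fixed $L_{\max}/L_{\min}$. The square root is what the longer arguments are for.

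The argument of [3] and [2] regards two levels of the recursion as a function of all their inputs. It computes the gradient, applies the mean value theorem and Hölder's inequality, and then minimizes a ratio of two sums in up to $\Delta$ variables. In [2], unequal weights are handled by further estimates involving $L_{\min}$. One of these, $\Delta L_{\min}\le B_i$, is not valid as written, since $B_i$ is a sum of fewer than $\Delta$ likelihoods and may be empty. Theorem 2 below shows that the bound claimed there is nevertheless true.

The argument of [5], in the weighted form of [6, Section 2.4], changes variables to the potential $\log((2-p)/p)$. It proves that the multivariate recursion contracts in these variables and then converts the estimate back to $\log p$.

Our proof obtains the square root from the inequality $x+\rho/x\ge2\sqrt\rho$, while measuring only ordinary relative errors. Appendix VII-C shows that the same reduction also yields contraction of the potential.

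## IV. The Deterministic Approximation Algorithm and Its Guarantee

We start with three standard identities.

*Theorem 1:* For every $(u,v)\in E$,

$$
\beta_{uv}=w_{uv}\frac{Z(G\setminus\{u,v\})}{Z(G)}.
$$

*Proof:* Removing $(u,v)$ is a bijection from the matchings that contain it to the matchings of $G\setminus\{u,v\}$. It divides each weight by $w_{uv}$. ∎

*Lemma 1:* Let $H$ be an induced subgraph with vertices $v_1,\dots,v_m$, and let $H_k=H\setminus\{v_1,\dots,v_{k-1}\}$. Then

$$
Z(H)=\prod_{k=1}^m P_{H_k}(v_k)^{-1}.
$$

*Proof:* The matchings of $H$ that miss $u$ are the matchings of $H\setminus\{u\}$, so

$$
P_H(u)=Z(H\setminus\{u\})/Z(H). \tag{2}
$$

The product therefore telescopes to $Z(H)/Z(\emptyset)=Z(H)$. ∎

*Lemma 2:* For every induced subgraph $H$ and every vertex $u$ of $H$,

$$
P_H(u)=\Big(1+\sum_{v\in N(u,H)}w_{uv}P_{H\setminus\{u\}}(v)\Big)^{-1}. \tag{3}
$$

In particular, $1/\rho\le P_H(u)\le1$.

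*Proof:* Sorting the matchings by the partner of $u$, if any, gives

$$
Z(H)=Z(H\setminus\{u\})+\sum_{v\in N(u,H)}w_{uv}Z(H\setminus\{u,v\}).
$$

Divide by $Z(H\setminus\{u\})$ and use (2). By (1), the sum in (3) lies in $[0,W]$. ∎

The algorithms of [2] cut off (3) at depth $t$ and substitute the result into Lemma 1 and Theorem 1.

**Algorithm 1 (Truncated recursion).** Set $\Phi_H(u,0)=1$ and, for $t\ge0$,

$$
\Phi_H(u,t+1)=\Big(1+\sum_{v\in N(u,H)}w_{uv}\Phi_{H\setminus\{u\}}(v,t)\Big)^{-1}. \tag{4}
$$

**Algorithm 2 (Association probabilities).** Given $t$, let $\hat Z(H)=\prod_k\Phi_{H_k}(v_k,t)^{-1}$, in the notation of Lemma 1. For each $(u,v)\in E$, output

$$
\hat\beta_{uv}=w_{uv}\frac{\hat Z(G\setminus\{u,v\})}{\hat Z(G)}.
$$

The next theorem is the central estimate. Its proof is in Appendix VII-A.

*Theorem 2:* Assume (1), and let $\gamma=\dfrac{\sqrt\rho-1}{\sqrt\rho+1}$. For every induced subgraph $H$, every vertex $u$ of $H$ and every even $t\ge0$,

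$$
|\log P_H(u)-\log\Phi_H(u,t)|\le\gamma^{t/2}\log\rho .
$$

With $W=\alpha\Delta L_{\max}$, this implies Theorem 2 of [2], because

$$
\gamma=1-\frac2{1+\sqrt\rho}<1-\frac1{1+\frac{L_{\max}}{L_{\min}}\sqrt\rho}=:\gamma_0 . \tag{5}
$$

The guarantee for the association probabilities follows by adding errors, as shown in Appendix VII-B.

*Theorem 3:* Assume (1). Let $\epsilon>0$ and $0<\delta\le-\log\gamma$, and set

$$
t=2\left\lceil\frac1\delta\log\frac{2n\log\rho}{\epsilon}\right\rceil, \tag{6}
$$

or $t=0$ if this number is negative. Then the output of Algorithm 2 satisfies

$$
e^{-\epsilon}\le\hat\beta_{uv}/\beta_{uv}\le e^{\epsilon}\quad\text{for all }(u,v)\in E.
$$

By (5), the choice $\delta=-\log\gamma_0$ is allowed, and it gives Theorem 3 of [2]. The choice $\delta=-\log\gamma$ does not depend on $L_{\min}$.

*Theorem 4:* Fix $\Delta$, $W$ and $\delta\in(0,-\log\gamma]$. On graphs of degree at most $\Delta$ that satisfy (1), Algorithm 2 with the depth of Theorem 3 is an FPTAS. In particular, it is an FPTAS for data association graphs of bounded degree when $\alpha$ and $L_{\max}$ are constants, as they are in [2].

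*Proof:* Theorem 3 gives the accuracy. Algorithm 2 calls Algorithm 1 at most $n(|E|+1)=O(n^2)$ times. By (6), each call has a recursion tree with at most

$$
(\Delta+1)^t=O\big((n/\epsilon)^{2\log(\Delta+1)/\delta}\big)
$$

nodes. The number of arithmetic operations is therefore polynomial. Each output is an arithmetic formula of polynomial size in the weights, so for rational weights all intermediate numbers also have polynomial bit length. ∎

## V. Distributed Computation

In a sensor network it is useful to have a depth that does not grow with $n$. Theorem 1 and (2) give $\beta_{uv}=w_{uv}P_G(u)P_{G\setminus\{u\}}(v)$, an identity also used in [6]. By Theorem 2, the estimate

$$
\tilde\beta_{uv}=w_{uv}\,\Phi_G(u,t)\,\Phi_{G\setminus\{u\}}(v,t)
$$

is within a factor $e^{\pm\epsilon}$ of $\beta_{uv}$ for every even $t\ge0$ with $2\gamma^{t/2}\log\rho\le\epsilon$. It uses only the weights on paths of length at most $t$ from $u$ or $v$. As in the local algorithms of [4], the required radius depends only on $W$ and $\epsilon$.

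## VI. Conclusions

We have reproved the error bound, the recursion depth and the FPTAS of [2], the last for bounded degree and constant model parameters. Once the constant term of the recursion is shared among the neighbors according to their weights, correlation decay reduces to an inequality in one variable. Unequal likelihoods and unequal degrees then need no separate treatment.

## VII. Appendix

### A. Proof of Theorem 2

For $x,y,\eta\ge0$, write $x\approx_\eta y$ if $e^{-\eta}y\le x\le e^{\eta}y$. For positive numbers, this relation is preserved by taking reciprocals. Adding inequalities shows that, for any $b\ge0$ and $a_i\ge0$,

$$
x_i\approx_\eta y_i\ \text{ for all } i\quad\Longrightarrow\quad b+\sum_ia_ix_i\ \approx_\eta\ b+\sum_ia_iy_i. \tag{7}
$$

*Lemma 3:* For any $\rho>1$, let $g(x)=\dfrac{x+\rho}{x+1}$ and $\gamma=\dfrac{\sqrt\rho-1}{\sqrt\rho+1}$. If $x\approx_\eta y$, then $g(x)\approx_{\gamma\eta}g(y)$.

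*Proof:* If one of $x,y$ is zero, then both are. Otherwise $|\log x-\log y|\le\eta$, and the claim follows because, on $(0,\infty)$,

$$
\left|\frac{d\log g(x)}{d\log x}\right|=\frac{\rho-1}{\rho+1+x+\rho/x}\le\frac{\rho-1}{\rho+1+2\sqrt\rho}=\gamma. \qquad∎
$$

We prove the theorem by induction on even $t$, for all $H$ and $u$ at once. The case $t=0$ is the bound $1/\rho\le P_H(u)\le1$ of Lemma 2.

Suppose that the theorem holds for $t$, and put $\eta=\gamma^{t/2}\log\rho$. For $v\in N(u,H)$, let

$$
S_v=\sum_{z}w_{vz}P_{H\setminus\{u,v\}}(z),\qquad \hat S_v=\sum_{z}w_{vz}\Phi_{H\setminus\{u,v\}}(z,t),
$$

where $z$ ranges over $N(v,H\setminus\{u\})$. Let $b=W-\sum_{v\in N(u,H)}w_{uv}$, which is nonnegative by (1). Apply each of (3) and (4) twice, and use $W/(1+x)=g(x)-1$. This gives

$$
\frac W{P_H(u)}=b+\sum_vw_{uv}\,g(S_v),\qquad \frac W{\Phi_H(u,t+2)}=b+\sum_vw_{uv}\,g(\hat S_v). \tag{8}
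$$

The induction hypothesis and (7) give $S_v\approx_\eta\hat S_v$. Lemma 3 gives $g(S_v)\approx_{\gamma\eta}g(\hat S_v)$. Applying (7) to (8) and taking reciprocals, we obtain $P_H(u)\approx_{\gamma\eta}\Phi_H(u,t+2)$, which is the theorem for $t+2$. ∎

### B. Proof of Theorem 3

By Theorem 2 and (6), every ratio $\Phi_H(u,t)/P_H(u)$ has a logarithm of absolute value at most

$$
\gamma^{t/2}\log\rho\le e^{-\delta t/2}\log\rho\le\frac{\epsilon}{2n}.
$$

By Theorem 1 and Lemma 1, $\hat\beta_{uv}/\beta_{uv}$ is a product of $n$ such ratios and the reciprocals of $n-2$ more. Hence $|\log(\hat\beta_{uv}/\beta_{uv})|\le\epsilon$. ∎

### C. Contraction at Every Level

This subsection is not needed for Theorems 1–4. It shows that our reduction also applies to the variable $(2-p)/p$ of [5], [6].

*Proposition 1:* Assume (1), and let $\mu=\dfrac{\sqrt{1+4W}-1}{\sqrt{1+4W}+1}$. For every induced subgraph $H$, every vertex $u$ of $H$ and every integer $t\ge1$,

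$$
|\log P_H(u)-\log\Phi_H(u,t)|\le\mu^{t-1}\log\rho .
$$

*Proof:* Put $R_H(u)=2/P_H(u)-1$ and $\hat R_H(u,t)=2/\Phi_H(u,t)-1$. The function $h(x)=(x+1+4W)/(x+1)$ satisfies $h(2/p-1)=1+2Wp$. With $b$ as above, (3) and (4) become

$$
\begin{aligned}
WR_H(u)&=b+\sum_vw_{uv}\,h\big(R_{H\setminus\{u\}}(v)\big),\\
W\hat R_H(u,t+1)&=b+\sum_vw_{uv}\,h\big(\hat R_{H\setminus\{u\}}(v,t)\big).
\end{aligned}
$$

Since $R_H(u)=1+2\sum_vw_{uv}P_{H\setminus\{u\}}(v)$ and $\hat R_H(u,1)=1+2\sum_vw_{uv}$, Lemma 2 and (7) give $R_H(u)\approx_{\log\rho}\hat R_H(u,1)$. By (7) and Lemma 3, applied with $1+4W$ in place of $\rho$, each further level multiplies the error bound by $\mu$. Finally, the map $x\mapsto2/(1+x)$ recovers $P$ and $\Phi$ from $R$ and $\hat R$, and it preserves the relation $\approx_\eta$. ∎

## References

[1] Y. Bar-Shalom and T. Fortmann, *Tracking and Data Association*. San Diego, CA: Academic Press, 1988.

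[2] S. Oh, "A distributed deterministic approximation algorithm for data association," in *Proc. of the IEEE International Conference on Distributed Computing in Sensor Systems*, 2011.

[3] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali, "Simple deterministic approximation algorithms for counting matchings," in *Proc. of the ACM Symposium on Theory of Computing*, 2007, pp. 122–127.

[4] M. Lelarge and H. Zhou, "Sublinear-time algorithms for monomer-dimer systems on bounded degree graphs," arXiv:1208.3629, 2012.

[5] A. Sinclair, P. Srivastava, D. Štefankovič, and Y. Yin, "Spatial mixing and the connective constant: Optimal bounds," arXiv:1410.2595, 2014.

[6] S. Kudria, J. Luo, and M. Majid, "Subexponential approximation of the permanent in deterministic polynomial time," arXiv:2609.10516, 2026.

[7] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

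[8] J. L. Williams and R. A. Lau, "Approximate evaluation of marginal association probabilities with belief propagation," arXiv:1209.6299, 2012.

[9] Z. Li and K. Yang, "Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs," arXiv:2609.12352, 2026.

[10] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, pp. 190–232, 1972.
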